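# A shorter proof of the early-stopping theorems for MCMC-based Winnow

Claude

*Autonomous unpublished manuscript*

**Abstract** Tao and Scott showed that a Markov chain Monte Carlo simulation of Winnow can often make its prediction before all of its chains have been run. They proved that their stopping test is sound, found the best order in which to run the chains, and bounded the number of chains needed. We derive all three results from one observation: skipping a chain has a cost, and these costs are nonnegative, sorted and less than 1. The proof is self-contained and uses neither Cauchy's inequality nor convexity. It also shows that early stopping preserves the prediction for every outcome of the sampling. The published bound on the number of chains is false unless it is rounded up to a nonnegative integer, and we prove it in that form.

**Keywords** Winnow · Markov chain Monte Carlo · Early stopping · Lehmer means

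## 1 Introduction

Chawla et al. (2004) estimate Winnow's weighted sum over exponentially many inputs by writing it as a product of ratios and running one Markov chain per ratio. Tao and Scott (2008) observed that a prediction requires only a comparison of this product with a threshold, so that some chains can be skipped. Their main result has three parts: the stopping test is sound (their Theorem 2), a smallest sufficient set of chains lies at one end of the schedule (Theorem 3), and the number of chains skipped grows with the margin (Theorem 4).

Their proofs are elementary, but each needs its own calculation. The first compares sums with shifted exponents. The second applies Cauchy's inequality to sums of half powers. The third invokes the second, telescopes a partial product, expands it into a sum over terms, and solves the resulting inequality term by term. Each treats the prediction 1 and leaves the prediction 0 to analogy.

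We replace these calculations with one fact about weighted averages. We then express the stopping test in terms of the chains that are *omitted*. In this form it compares a sum of costs with the margin, and the three theorems follow from the sign, the order and the size of the costs. Both predictions are covered, and no theorem depends on another.

Section 2 reviews earlier work. Section 3 gives the setting and the complete proof, and Sect. 4 extends it to sampled ratios. Section 5 concludes. The Appendix shows by example why two details of the published statements need care.

## 2 Related work

### 2.1 Winnow and early stopping

Winnow is due to Littlestone (1988), and the product estimator for its weighted sum to Chawla et al. (2004). The stopping test and the three theorems belong to Tao and Scott (2008), and we know of no proof by other authors. We keep two of their steps: choosing the extreme ratios once the ratios are known to be sorted, and the estimate $(1+1/m)^m<e$.

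Replacing unread inputs by their extreme values is also the usual way to certify a linear threshold function (e.g. Deshpande et al. 2013, Sect. 4.2). After logarithms are taken, the stopping test is a certificate of this kind.

### 2.2 Ratios of power sums

Our one lemma is a classical fact. The ratios in question are Lehmer means (Beckenbach 1950; Lehmer 1971), which increase with their exponent. Equivalently, a partition function is log-convex. This property is central to the work of Štefankovič et al. (2009), and Huber (2015) obtains it from the nonnegativity of a variance.

We prove the lemma by the single-sign-change argument familiar from the theory of monotone likelihood ratios (Karlin and Rubin 1956; see also Khan 1991). We claim neither the lemma nor this device as new. Our contribution is the shorter derivation of Tao and Scott's theorems, which assumes none of the results cited here.

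## 3 Estimating weighted sums with fewer chains

### 3.1 Tao and Scott's stopping test

Fix a trial, and let $\Omega$ be the set of terms satisfied by the current example, with $N=|\Omega|\ge1$. Let $\varpi(P)$ be the number of promotions of term $P$ minus its number of demotions. At learning rate $s$ the weighted sum is

$$W(s)=\sum_{P\in\Omega}s^{\varpi(P)}.$$

Winnow predicts 1 if its weighted sum is at least the threshold $\theta>0$, and 0 otherwise.

Let $m\ge1$ be the number of mistakes so far. (Before the first mistake the sum is $N$ and no chain is needed.) Choose $a$ and $b$ such that

$$a\le\varpi(P)\le b\quad\text{for all }P\in\Omega,\qquad b-a\le m.$$

If $u$ mistakes caused promotions and $v$ caused demotions, then $-v\le\varpi(P)\le u$ and $u+v=m$. We may therefore take $a$ and $b$ to be the minimum and maximum of $\varpi$, as in Tao and Scott's theorems, or to be $-v$ and $u$, as in their implementation.

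The schedule of learning rates is $\alpha_i=\beta^{i-1}$ for $1\le i\le r$, where $1<\beta\le1+1/m$. The sum to be compared with $\theta$ is $W=W(\alpha_r)$. Tao and Scott take $\beta=1+1/m$, let $r$ be least with $\alpha_r\ge\alpha$, where $\alpha>1$ is Winnow's learning rate, and identify $W(\alpha)$ with $W(\alpha_r)$. Our setting includes theirs. It also allows $\beta=\alpha^{1/(r-1)}$ with the same $r$, which makes that identification exact for every $\alpha$.

For each $i\in\Psi=\{2,\dots,r\}$, chain $i$ estimates the ratio $R_i=W(\alpha_i)/W(\alpha_{i-1})$. Since $W(1)=N$,

$$W=N\prod_{i\in\Psi}R_i .$$

A set $S\subseteq\Psi$ is a *1-prediction set* if

$$N\,\beta^{a(r-1-|S|)}\prod_{i\in S}R_i\ \ge\ \theta, \tag{1}$$

and a *0-prediction set* if

$$N\,\beta^{b(r-1-|S|)}\prod_{i\in S}R_i\ <\ \theta. \tag{2}$$

These are Tao and Scott's conditions (1) and (2), with their constants $\mathcal C=N\beta^{a(r-1)}$ and $\mathcal D=N\beta^{b(r-1)}$ substituted. A prediction set is *minimum* if no set of the same kind has fewer elements.

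### 3.2 Our proof

**Lemma 1** $\ \beta^a\le R_2\le R_3\le\dots\le R_r\le\beta^b$.

*Proof* Put $z_P=\beta^{\varpi(P)}$, so that $W(\alpha_i)=\sum_P z_P^{\,i-1}$. Then $R_i$ is the average of the numbers $z_P$ with weights $z_P^{\,i-2}$. Hence $R_i\in[\beta^a,\beta^b]$, and

$$\sum_{P\in\Omega} z_P^{\,i-2}\,(z_P-R_i)=0 .$$

For $i<r$, multiply the summand for $P$ by $z_P/R_i$. This factor exceeds 1 on the positive summands and lies in $(0,1)$ on the negative ones, so no summand decreases. Thus $\sum_P z_P^{\,i-1}(z_P-R_i)\ge0$, which says that $R_{i+1}\ge R_i$. □

Define the costs of omitting chain $i$, for the predictions 1 and 0 respectively, by

$$c_i=\ln(R_i/\beta^a),\qquad d_i=\ln(\beta^b/R_i).$$

By Lemma 1 all costs are nonnegative, $c_i$ is nondecreasing in $i$, and $d_i$ is nonincreasing. Each cost is at most

$$\lambda:=c_i+d_i=(b-a)\ln\beta\le m\ln(1+1/m)<1 .$$

The left side of (1) is the product for $W$ with every omitted $R_i$ replaced by $\beta^a$. The left side of (2) is the same with $\beta^b$. Dividing by $W$ and taking logarithms gives

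$$
\begin{aligned}
S\text{ is a 1-prediction set}&\iff\sum_{i\in\Psi\setminus S}c_i\le\ln(W/\theta),\\
S\text{ is a 0-prediction set}&\iff\sum_{i\in\Psi\setminus S}d_i<\ln(\theta/W).
\end{aligned}\tag{3}
$$

We now read off the three theorems, numbered as in Tao and Scott (2008). The first uses the sign of the costs.

**Theorem 2** *The existence of a 1-prediction set implies $W\ge\theta$, and the existence of a 0-prediction set implies $W<\theta$.*

*Proof* The sums in (3) are nonnegative. So $\ln(W/\theta)\ge0$ in the first case, and $\ln(\theta/W)>0$ in the second. □

The second uses their order.

**Theorem 3** *If a minimum 1-prediction set has $k$ elements, then $\{r-k+1,\dots,r\}$ is such a set. If a minimum 0-prediction set has $k$ elements, then $\{2,\dots,k+1\}$ is such a set.*

*Proof* Among sets $S$ of size $k$, each sum in (3) is smallest when the cheapest indices are omitted. These are the lowest indices for $c_i$ and the highest for $d_i$. □

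Thus, with exact ratios, descending order reaches the prediction 1 as early as any order can, and ascending order does so for the prediction 0.

The third theorem uses the size of the costs. Let $y=1$ if $W\ge\theta$ and $y=0$ otherwise, and let $\gamma=|\ln(W/\theta)|$ be the margin.

**Theorem 4** *Every $S\subseteq\Psi$ with $|S|\ge r-1-\gamma$ is a $y$-prediction set. In particular, a minimum $y$-prediction set has at most $\max\{0,\lceil r-1-\gamma\rceil\}$ elements.*

*Proof* At most $\gamma$ indices are omitted, so the relevant sum in (3) is at most $\lambda\gamma$. This is at most $\gamma$, and it is less than $\gamma$ when $y=0$, because then $\gamma>0$. □

For $W=(1+\epsilon)\theta$ with $\epsilon\ge0$, the quantity $r-1-\gamma$ equals $r-1-\ln(1+\epsilon)$. For $W=(1-\epsilon)\theta$ with $0<\epsilon<1$, it equals $r-1+\ln(1-\epsilon)$. These are Tao and Scott's two bounds. They state them without rounding, because their proof treats the number of chains as a real variable. The Appendix shows that the rounding cannot be dropped. Apart from this correction, Theorem 4 is stronger than theirs, since it applies to every set of the stated size.

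## 4 Extension to sampled ratios

Tao and Scott's theorems concern exact ratios, whereas their algorithm sees only estimates. Chain $i$ returns the mean $X_i$ of $\beta^{-\varpi(P)}$ over its sampled terms $P\in\Omega$. Put

$$\hat R_i=1/X_i,\qquad \hat W=N\prod_{i\in\Psi}\hat R_i.$$

The full algorithm predicts 1 exactly when $\hat W\ge\theta$. The early-stopping algorithm guesses a label and runs the chains one at a time. After each chain it applies that label's test, (1) or (2), to the estimates obtained so far. It returns the guess as soon as the test succeeds, and returns the other label if the test never does.

**Corollary 5** *For every outcome of the sampling, Theorems 2 and 4 hold with $\hat R_i$ and $\hat W$ in place of $R_i$ and $W$. Given the same samples, the two algorithms return the same prediction.*

*Proof* The proofs of (3) and of Theorems 2 and 4 use only the product formula and the bounds $\beta^a\le R_i\le\beta^b$. The estimates satisfy both, since $X_i$ is an average of numbers in $[\beta^{-b},\beta^{-a}]$. If a test succeeds, the algorithms agree by Theorem 2. Otherwise the test has failed at $S=\Psi$, where it is exactly the comparison of $\hat W$ with $\theta$, so they agree again. □

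No assumption on mixing times or sample sizes is needed. Theorem 3 does not transfer in this way, because the estimates need not be sorted.

## 5 Conclusions and future work

We showed that the stopping test compares the total cost of the omitted chains with the margin. The test is sound because the costs are nonnegative. The best order is known because they are sorted. Any set of at most $\gamma$ chains can be skipped because each cost is less than 1. A remaining question is how many extra chains the fixed orders use, compared with the best order in hindsight, when sampling error leaves the estimates unsorted.

## Appendix: Can the published statements be taken literally?

Consider one boolean attribute $x$, with the three terms $\phi$ (always true), $x$ and $\neg x$, all of initial weight 1. Let $\theta>2$ and $1<\alpha\le2$. On a positive example with $x$ true, Winnow computes the sum 2, makes a mistake, and promotes $\phi$ and $x$.

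Now present an example with $x$ false. It satisfies $\phi$ and $\neg x$, whose net promotions are 1 and 0. Hence $N=2$, $m=1$, $a=0$ and $b=1$, and Tao and Scott's schedule has $\beta=2$, $r=2$ and $W=W(\alpha_2)=3$. The empty set satisfies (1) only if $2\ge\theta$, and it satisfies (2) exactly when $4<\theta$.

*Rounding.* Take $\alpha=2$, so that $\alpha_r=\alpha$. In each row of Table 1 the unrounded bound fails and the bound of Theorem 4 is attained.

**Table 1** Size of a minimum prediction set in the example

| $\theta$ | Prediction | True size | Unrounded bound | Theorem 4 |
|---|---|---|---|---|
| $5/2$ | 1 | 1 | $1-\ln(6/5)\approx0.82$ | 1 |
| $4$ | 0 | 1 | $1+\ln(3/4)\approx0.71$ | 1 |
| $9$ | 0 | 0 | $1+\ln(1/3)\approx-0.10$ | 0 |

*The last learning rate.* Take $\alpha=3/2$ and $\theta=3$. Then $\{2\}$ satisfies (1), although $W(\alpha)=5/2<\theta$. So when the schedule overshoots $\alpha$, Theorem 2 must be read as a statement about $W(\alpha_r)$, as Tao and Scott's proofs read it. The choice $\beta=\alpha^{1/(r-1)}$ of Sect. 3.1 removes the overshoot without adding a chain.
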